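# THE EXACT PRICE OF BATCH SAMPLING IN BAYESIAN BANDIT PROBLEMS

Claude

*Autonomous unpublished manuscript*

A fixed finite number of arms give observations from a one-parameter exponential family, and at most one arm is known. The other natural parameters have independent prior densities on a common open interval. The densities are bounded and locally bounded away from zero, and the expected rewards are finite. At each of $n$ stages one arm is selected and observed $m$ times. The price of batch sampling is the amount by which the maximum expected sum of the $mn$ observations falls short of the fully sequential maximum.

For fixed $m$, the price is shown to converge as $n\to\infty$, and its limit is given explicitly by a series for a likelihood ratio random walk. When $m$ also tends to infinity, the price is found to first order. It is the cost of half a batch for each inferior unknown arm if $m\ll\log(mn)$, and of a whole batch if $m\gg\log(mn)$, with an explicit transition between them. If a batch may mix different arms, the price tends to zero for fixed $m$, and it is found up to $o(m)$ for growing $m$.

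*Key words:* Bandit problem. Batch sampling. Bayes regret. Dynamic programming. Optimal stopping. Renewal theory. Exponential family.

## 1. Introduction

Suppose that $N=mn$ observations are to be drawn from several arms, and that their expected sum is to be made as large as possible. Under batch sampling, an arm must be observed $m$ times whenever it is selected. Let $F_{n,m}$ be the maximum expected sum over $n$ such stages. We study
$$D_{n,m}=F_{mn,1}-F_{n,m},$$
which we call the price of batch sampling.

Hamada [5] introduced this model for exponential observations, with one known arm and a gamma prior on the other. He solved the dynamic programming equations by a recursion and tabulated the critical values for $n\le7$ and $m\le4$. His example is a user who buys light bulbs of a familiar or a new make in boxes of $m$. In that example $D_{n,m}$ is the expected lifetime lost because bulbs are not sold singly. The recursion does not show how this loss behaves over a long horizon, and it does not cover two or more unknown arms.

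For $m=1$, Lai [10] showed under regularity conditions that the optimal Bayes regret is asymptotic to a multiple of $(\log N)^2$; see also Kaufmann [8]. The queueing device of Joulani, György and Szepesvári [7] gives $D_{n,m}=O(m)$. Thus, for fixed $m$, the price is a bounded difference of two unbounded regrets, and it is far smaller than the error in Lai's formula. Perchet, Rigollet, Chassang and Snowberg [13] and Gao, Han, Ren and Zhou [4] found orders of regret for a limited number of batches, each of which may mix arms. Constants from renewal theory are known when the parameter takes finitely many values: see Lorden [12] for sequential tests, and Keener [9] for a two-armed bandit with two states of nature. Fellouris and Tartakovsky [3] obtain such constants for one-sided mixture tests. To our knowledge, the convergence of $D_{n,m}$ has not been established even in Hamada's model.

We determine the price for any fixed number of arms, under the Assumption of Section 2. Let $\Delta_i$ be the gap between the best mean and the mean of arm $i$, and let $I_i$ be the Kullback–Leibler information of arm $i$ against the best arm. Let $n\to\infty$, and let the sums below run over the unknown arms.

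* For fixed $m$, $D_{n,m}\to\sum_iE[\Delta_i\beta_m]$, where $\beta_m$ is the explicit function (3.1) of the parameters of arm $i$ and of the best arm.
* If $m\to\infty$ and $m/\log N\to0$, then $D_{n,m}/m\to\frac12\sum_iE\Delta_i$.
* If $m/\log N\to\lambda\in(0,\infty)$, then $D_{n,m}/m\to\sum_iE[\Delta_i\{\lceil1/(\lambda I_i)\rceil-1/(\lambda I_i)\}]$.
* If $m/\log N\to\infty$, then $D_{n,m}/m\to\sum_iE\Delta_i$.

We also treat mixed batches of equal size. Their price vanishes for fixed $m$. Hence the first limit comes entirely from the indivisibility of a batch, and none of it from the delay in seeing the results.

Neither dynamic program is solved in the proof. We construct a pilot sample which both optimal strategies nearly contain, so that its cost cancels in the difference. With high probability, the problem left after the pilot separates into Lorden's stopping problems, one for each inferior unknown arm. On the exceptional event the two regrets may be large, but they differ by only $O(m)$. The pilot resembles the exploration stages of Jin, Xu, Xiao and Gu [6], although here it is used to compare two optimal values.

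Section 2 gives the formulation and some bounds. Section 3 treats the stopping problem, and Section 4 reduces the bandit problem to it. The price is calculated in Section 5. Section 6 applies the results to Hamada's model.

## 2. Formulation and preliminary bounds

Let $f_\theta(x)=\exp\{\theta x-\psi(\theta)\}$ be densities with respect to a measure which is not concentrated at one point, where $\theta$ ranges over an open interval $\Theta$. The mean is $\mu(\theta)=\psi'(\theta)$. Put
$$I(\theta,\vartheta)=\psi(\vartheta)-\psi(\theta)-(\vartheta-\theta)\mu(\theta),\qquad B(\theta,\vartheta)=\frac{\psi(\theta)+\psi(\vartheta)}2-\psi\Big(\frac{\theta+\vartheta}2\Big).$$
There are unknown arms $a_1,\dots,a_K$ with parameters $\theta_1,\dots,\theta_K$, and possibly an arm $a_0$ with known parameter $\theta_0\in\Theta$. There are at least two arms in all. The index $i$ always refers to an unknown arm, and $j$ to any arm.

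**ASSUMPTION.** *The parameters $\theta_1,\dots,\theta_K$ are independent. Each $\theta_i$ has a bounded density $h_i$ on $\Theta$ which is bounded away from zero on compact subsets of $\Theta$, and $E|\mu(\theta_i)|<\infty$.*

This is assumed throughout, and the prior does not depend on $m$ or $n$. It includes normal, Bernoulli and Poisson arms with their usual conjugate priors, and exponential arms with gamma priors of shape greater than one. The rewards are integrable, since stochastic monotonicity in $\theta$ gives $E_\theta|X|\le|\mu(\theta)|+C$. Write
$$\mu_j=\mu(\theta_j),\quad\theta^*=\max_j\theta_j,\quad\Delta_j=\mu(\theta^*)-\mu_j,\quad I_i=I(\theta_i,\theta^*),\quad V=1+\sum_j|\mu_j|,$$
$$\vartheta_i=\max_{j\ne i}\theta_j,\qquad g_i=(\mu_i-\mu(\vartheta_i))^+,\qquad L=\log N,\qquad\langle t\rangle_m=m\lceil t/m\rceil-t.$$
A term with the factor $\Delta_j$ is zero when $\Delta_j=0$. The letters $c,C$ denote positive constants independent of $m$ and $n$, and $N$ is always taken large.

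For a current distribution $\pi$ of the parameters, $F_{0,m}(\pi)=0$ and
$$F_{n,m}(\pi)=\max_j\{mE_\pi\mu_j+E_\pi F_{n-1,m}(\pi^{(j)})\},$$
where $\pi^{(j)}$ is the posterior after $m$ observations from $a_j$. So we need only nonrandomized strategies which ignore the observations from $a_0$.

If a strategy takes $T_j$ observations from $a_j$, its regret is $E\sum_j\Delta_jT_j$. Let $R_k$ be the minimum regret for $N$ observations in batches of size $k$. Let $\tilde R_m$ be the minimum when the $m$ observations of each stage may be divided among the arms, the division being chosen at the start of the stage. Then
$$D_{n,m}=R_m-R_1,\qquad\text{and we put}\qquad\tilde D_{n,m}=\tilde R_m-R_1.$$

We regard the observations as generated in advance, one infinite sequence for each arm. Let $\mathcal G_{i,t}$ be generated by the first $t$ observations of $a_i$ and by the parameters and entire sequences of all the other arms. Then $T_i$ is a stopping time for $(\mathcal G_{i,t})$. When $a_i$ is best, every other observation costs at least $g_i$. Hence a strategy with regret $R$ satisfies
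$$(2.1)\qquad N\,E[g_i;\,T_i\le t]\le2R\qquad(t\le N/2).$$

Let $\hat\theta=\hat\theta_{i,t}$ be the point of $\Theta$, if there is one, whose mean is the average of the first $t\ge1$ observations of $a_i$. Suppose that it lies in a fixed compact interval of $\Theta$. The integral of $h_i(\theta)e^{-tI(\hat\theta,\theta)}$ is then between $c/\sqrt t$ and $1$. So the posterior density $\pi_i$ satisfies
$$(2.2)\qquad h_i(\theta)e^{-tI(\hat\theta,\theta)}\le\pi_i(\theta)\le C\sqrt t\,h_i(\theta)e^{-tI(\hat\theta,\theta)}.$$
Since $I(\hat\theta,\cdot)$ increases as its argument moves away from $\hat\theta$,
$$(2.3)\qquad\int_{|\theta-\hat\theta|>r}(1+|\mu(\theta)|)\,\pi_i(\theta)\,d\theta\le C\sqrt t\,e^{-ctr^2}\qquad(0<r\le1).$$
In particular, the posterior mean of $|\mu_i|$ is at most $C$.

The first lemma is the queueing device of [7]. It holds for every prior with finite means.

**LEMMA 1.** *Let $m$ divide the horizon. For every sequential strategy with counts $T_j$, there is a strategy with batch size $m$ which takes at most $T_i+\langle T_i\rangle_m$ observations from each $a_i$, and at most $T_0$ from $a_0$. Consequently*
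$$(2.4)\qquad R_1\le\tilde R_m\le R_m\le R_1+m\sum_iE\Delta_i.$$

**PROOF.** Simulate the sequential strategy from a store of observations. When it asks for an observation of $a_i$ and none is stored, take a batch. Postpone its requests for $a_0$. Stop if the horizon is reached, and otherwise fill the remaining stages with $a_0$ when the simulation ends. $\square$

The next lemma uses a standard upper confidence bound rule; compare [10] and [1].

**LEMMA 2.** *There is a sequential strategy such that, for all values of the parameters, the expected count of each inferior arm $a_j$ is at most $\min\{N,\,2+2L/B(\theta_j,\theta^*)\}$. Moreover $R_1\le CL^2$.*

**PROOF.** Define the index of an unknown arm as the infimum of those $\vartheta\in\Theta$ for which some $\theta<\vartheta$ in $\Theta$ has likelihood ratio $\prod f_\theta/f_\vartheta>N^2$ on the observations of that arm. The infimum of the empty set is $\infty$, and the index of $a_0$ is $\theta_0$. Always select an arm with the largest index.

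After $t$ observations of an unknown best arm, the event that its index is below $\theta^*$ is a union over pairs $\theta<\vartheta<\theta^*$. Each pair contributes an event of the form $\{\text{sample sum}<x\}$, whose probability is at most $N^{-2}$ under $\vartheta$, and hence under $\theta^*$. These events are nested. So the index of the best arm stays at least $\theta^*$, except with probability at most $1/N$.

An inferior unknown arm $a_i$ has index at least $\theta^*$ only if $\prod f_{\theta_i}/f_{\theta^*}\le N^2$. By Markov's inequality for the power $-1/2$, this has probability at most $Ne^{-tB(\theta_i,\theta^*)}$ after $t$ observations. Its expected count is therefore at most $1+\sum_{t\ge0}\min(1,Ne^{-tB})\le2+2L/B$. That of an inferior known arm is at most $1$.

For the last assertion, take two arms and consider the event that their parameters satisfy $\theta<\vartheta$. It suffices to prove that on this event
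$$E[(\mu(\vartheta)-\mu(\theta))\min(N,1/B);\,B<1]\le CL.$$
We have $\mu(\vartheta)-\mu(\theta)=2|\partial_\theta B|+2|\partial_\vartheta B|$. If both arms are unknown, integrate the first term in $\theta$ and the second in $\vartheta$, using $B$ as the variable of integration. As the densities are bounded, each term gives at most $C\int_0^1\min(N,1/B)\,dB\le CL$.

If one arm is known, let $s$ be the distance between the parameters. For small $s$ the gap has order $s$ and $B$ has order $s^2$, and otherwise $B\ge c$. The same bound follows. $\square$

**LEMMA 3.** *Suppose that a sequence of strategies has regret at most $\varepsilon_NN$, where $\varepsilon_N\to0$. If $0\le t_N\le N/2$ are integers with $t_N=o(\log(1/\varepsilon_N))$, then $P(T_i\le t_N)\to0$.*

**PROOF.** The variables $E[g_i\mid\mathcal G_{i,t}]$ are positive. By (2.2) and the strong law, $\inf_t(t+1)^{-1}\log E[g_i\mid\mathcal G_{i,t}]>-\infty$ almost surely. Therefore (2.1) gives
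$$P(T_i\le t_N)\le P\big(E[g_i\mid\mathcal G_{i,t_N}]<\sqrt{\varepsilon_N}\big)+2\sqrt{\varepsilon_N}\to0.\qquad\square$$

## 3. A stopping problem with two parameter values

In this section $\theta<\vartheta$ are fixed. Write $I$ and $B$ for their values at $(\theta,\vartheta)$, and put $\Delta=\mu(\vartheta)-\mu(\theta)$. Let
$$S_t=\sum_{s=1}^t\log\frac{f_\theta(X_s)}{f_\vartheta(X_s)},\qquad\tau(b)=\inf\{t\ge1:S_t\ge b\}.$$
Under $P_\theta$ the increments have mean $I$ and a finite variance $v>0$. The overshoot $S_{\tau(b)}-b$ has mean bounded uniformly in $b>0$ (Lorden [11]). Also, $(\tau(b)-b/I)/\sqrt b$ is asymptotically normal with mean zero and variance $v/I^3$ (see [15]). Define
$$(3.1)\qquad q_t=E_\theta\big[S_t^-+e^{-S_t^+}\big],\qquad\beta_m(\theta,\vartheta)=\frac{m-1}2-\frac1I\Big\{\log m-\sum_{r=1}^\infty\frac{q_r-q_{rm}}r\Big\}.$$
The series converges geometrically, because $0\le q_t\le2E_\theta e^{-S_t/2}=2e^{-tB}$.

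**LEMMA 4.** *Let $b,m\to\infty$, and write $\mathrm e(x)=\exp(2\pi\sqrt{-1}\,x)$. For each integer $r\ne0$,*
$$E_\theta\,\mathrm e\Big(\frac{r\tau(b)}m\Big)=\mathrm e\Big(\frac{rb}{mI}\Big)\exp\Big(-\frac{2\pi^2r^2vb}{I^3m^2}\Big)+o(1).$$
*In particular, $E_\theta\langle\tau(b)\rangle_m/m\to1/2$ if $b/m^2\to\infty$.*

**PROOF.** If $b/m^2$ is bounded, the formula follows from the asymptotic normality. Suppose that $b/m^2\to\infty$, and condition on the walk up to $\tau(b-Am^2)$, where $A$ is fixed. The remaining distance to $b$ is $Am^2+O_P(1)$. So the modulus of the conditional expectation tends in probability to $\exp(-2\pi^2r^2vA/I^3)$. Letting $A\to\infty$ shows that the left side tends to zero. The general case follows by taking subsequences. The last assertion is Weyl's criterion. $\square$

For $G>0$, define
$$W_k(G)=W_k(G;\theta,\vartheta)=\inf_T\{\Delta E_\theta T+G\,P_\vartheta(T<\infty)\},$$
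where $T$ ranges over the stopping times with values in $\{0,k,2k,\dots,\infty\}$.

**LEMMA 5.** *Let $G\to\infty$.*

(i) *$W_k(G)=O(\log G+k)$, uniformly in $k$.*

(ii) *For each $\vartheta$, for all but countably many $\theta<\vartheta$, and for every fixed $m$, $W_m(G)-W_1(G)\to\Delta\beta_m(\theta,\vartheta)$.*

(iii) *If $m\to\infty$ and $m^2=o(\log G)$, then $(W_m(G)-W_1(G))/m\to\Delta/2$.*

**PROOF.** Put $b=\log(GI/\Delta)$ and $\phi(s)=s-1+e^{-s}\ge0$. When $E_\theta T<\infty$, Wald's identities give $E_\theta S_T=IE_\theta T$ and $P_\vartheta(T<\infty)=E_\theta e^{-S_T}$. Hence
$$(3.2)\qquad W_k(G)=\frac\Delta I\Big\{b+1+\inf_TE_\theta\phi(S_T-b)\Big\}.$$
For $T=\tau(b)+\langle\tau(b)\rangle_k$, the martingale property of $e^{-S_t}$ gives
$$(3.3)\qquad E_\theta\phi(S_T-b)=I\,E_\theta\langle\tau(b)\rangle_k+O(1).$$
This proves (i).

For (ii), write $S_1=(\theta-\vartheta)(X_1-z)$, where $z=(\psi(\vartheta)-\psi(\theta))/(\vartheta-\theta)$ is strictly increasing in $\theta$. Fix two support points $x\ne x'$ of $X_1+\dots+X_k$. If $S_k$ is arithmetic, then $(x-kz)/(x-x')$ is rational. Thus, apart from countably many $\theta$, every $S_k$ is nonarithmetic.

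In that case let $O$ be the overshoot of the walk $(S_{rk})_{r\ge0}$ over a level which tends to infinity. The standard formulas of renewal theory (Woodroofe [15, Chapter 2], Siegmund [14, Chapter VIII]) are
$$E_\theta O\to\kappa_k=\frac{kI}2+\frac v{2I}-\sum_{r\ge1}\frac{E_\theta S_{rk}^-}r,\qquad E_\theta e^{-O}\to\gamma_k=\frac1{kI}\exp\Big(-\sum_{r\ge1}\frac{E_\theta e^{-S_{rk}^+}}r\Big).$$
Lorden [12] proved that, for large $G$, the infimum defining $W_k(G)$ is attained by stopping when this walk first reaches $b+\log\gamma_k$. (The result is also stated in [3, Section 2.1]; here a batch counts as one observation, with cost $k\Delta/G$.) The infimum in (3.2) therefore tends to $\kappa_k+\log\gamma_k$. The difference of these limits for $k=m$ and $k=1$ is $I\beta_m$.

For (iii), the infimum in (3.2) is bounded for $k=1$. For $k=m$ it is at most $mI/2+o(m)$, by (3.3) and Lemma 4. To bound it below, fix $0<\varepsilon<I$ and let
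$$\tau'=\tau(b-\sqrt m),\qquad U=\sup_{t\ge0}\{(I-\varepsilon)t-(S_{\tau'+t}-S_{\tau'})\}.$$
The variable $U$ is the maximum of a walk with negative drift and finite variance, so it has a finite mean, which does not depend on $m$ or $b$. If $T<\tau'$, then $\phi(S_T-b)\ge\phi(-\sqrt m)\ge mI$ for large $m$. Otherwise $T-\tau'\ge\langle\tau'\rangle_m$. In both cases
$$\phi(S_T-b)\ge(I-\varepsilon)\langle\tau'\rangle_m-\sqrt m-1-U.$$
Take expectations, apply Lemma 4, and let $\varepsilon\to0$. $\square$

## 4. Reduction to the stopping problem

Fix a compact interval $H\subset\Theta$, a number $\delta>0$ and an integer $d\ge1$. Constants in this section may depend on them. The estimate of the known arm is $\theta_0$. Call the data *regular* if the current estimates of all arms lie in $H$ and one of them exceeds all the others by at least $\delta$. The arm with that estimate is the *leader*.

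Let $\Omega$ be the event that, for every choice of at least $d$ initial observations from each unknown arm, the data are regular and the leader is the best arm. This event does not depend on $N$. Ties among the parameters have probability zero. So, by the strong law, $\Omega$ increases to an event of probability one as $H\uparrow\Theta$, $\delta\downarrow0$ and $d\uparrow\infty$. We call this passage to the limit *enlarging $\Omega$*.

The pilot has a batch size $p$ and a margin $M$, chosen in one of two ways:
$$\text{(A)}\quad p=m\le L^{1/50},\ \ M=L^{1/20};\qquad\qquad\text{(B)}\quad p=1,\ \ M=L^{1/100}.$$
In both cases $p\log L=o(M)$. Put $\eta=e^{-2M}$. The pilot takes batches of size $p$ in three steps.

*Step 1.* Take one batch from each unknown arm per round, until each has at least $\sqrt L$ observations. Let $a_\ell$ be the leader at the end.

*Step 2.* If $a_\ell$ is unknown, sample it until it has at least $e^{5M}$ observations. Let $\hat\vartheta$ be its estimate.

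*Step 3.* For each $i\ne\ell$ in turn, sample $a_i$ until its count $t$ satisfies $tI(\hat\theta_{i,t},\hat\vartheta)\ge L-M$.

The pilot ends prematurely if the data are irregular after a round of Step 1 with at least $d$ observations per arm. It also ends prematurely if, after Step 2 or after any batch of Step 3, the data are not regular with leader $a_\ell$.

Let $\sigma_j$ be the counts of the pilot, with $\sigma_0=0$. Regularity keeps the counts in Steps 1 and 3 below $CL$, so $\sum_j\sigma_j=N^{o(1)}$. Let $\mathcal P$ be generated by the pilot data. Let $R_k'$ and $\tilde R_m'$ be the minimum regrets for the remaining $N'=N-\sum_j\sigma_j$ observations, under the posterior given $\mathcal P$.

**LEMMA 6.** *For any sequence of strategies with regret $R=O(L^3)$,*
$$E\sum_i\Delta_i(\sigma_i-T_i)^+=o(p).$$

**PROOF.** If Step 2 is reached, the posterior mean of $\Delta_\ell$ at its start is at most $Ce^{-c\sqrt L}$, by (2.3). So Step 2 contributes at most $Ce^{5M-c\sqrt L}=o(1)$.

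Fix $i$. Let $\mathcal E_t\in\mathcal G_{i,t}$ be the event that Step 1 or Step 3 takes a batch from $a_i$ when its count is $t$. This batch contributes at most $p\,E[\Delta_i;\mathcal E_t\cap A_t]$, where $A_t=\{T_i<t+p\}$. Fix $d_1\ge d$. By Lemma 3, the batches with $t<d_1$ together contribute at most
$$(d_1+p)\,E[\Delta_i;\,T_i<d_1+p]=o(p).$$

Now let $t\ge d_1$. Take compact intervals $H\subset H_1\subset H_2\subset\Theta$, each in the interior of the next, and put
$$\mathcal E_t'=\mathcal E_t\cap\{\vartheta_i\in H_1,\ tI(\hat\theta_{i,t},\vartheta_i)\le L-M+1\}\in\mathcal G_{i,t}.$$
In Step 1 the added conditions hold if all parameters lie in $H_1$. In Step 3 they hold if $|\theta_\ell-\hat\vartheta|\le\eta$ and every other parameter is within $\delta/2$ of its current estimate. Hence (2.3) gives
$$(4.1)\qquad E[\Delta_i;\ \mathcal E_t\setminus(\mathcal E_t'\cap\{\theta_i\in H_1\})]\le Ce^{-c\min(t,\sqrt L)}.$$
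On $\mathcal E_t'$, integrate the lower bound (2.2) over $[\vartheta_i,\vartheta_i+1/L]$. As $t\le CL$, we obtain
$$(4.2)\qquad E[g_i;\,\theta_i\in H_2\mid\mathcal G_{i,t}]\ge cL^{-2}e^M/N.$$

Given $\mathcal G_{i,t}$, the event $A_t$ depends only on the next $p$ observations of $a_i$. For $\theta,\theta'\in H_2$, a small fixed positive power of the likelihood ratio $\prod f_\theta/f_{\theta'}$ of these observations has $P_\theta$-mean at most $e^{Cp}$. Since $p=o(M)$, the ratio exceeds $e^{M/2}$ with probability at most $e^{-cM}$. Therefore
$$P_\theta(A_t\mid\mathcal G_{i,t})\le e^{M/2}P_{\theta'}(A_t\mid\mathcal G_{i,t})+e^{-cM}.$$
Average over $\theta'\in H_2$ with respect to the posterior weighted by $g_i$. Then (4.2) and (2.1) give
$$E[\Delta_i;\ \mathcal E_t'\cap\{\theta_i\in H_1\}\cap A_t]\le CL^2e^{-M/2}N\,E[g_i;A_t]+Ce^{-cM}\le CL^2e^{-M/2}R+Ce^{-cM}.$$

Multiply this and (4.1) by $p$, and sum over the multiples $t$ of $p$ in $[d_1,CL]$. The result is at most $o(1)+C\sum_{t\ge d_1}te^{-ct}$. Finally let $d_1\to\infty$. $\square$

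For a strategy as in Lemma 6, put $Y=\sum_j\Delta_j(T_j-\sigma_j)^+$. Then
$$(4.3)\qquad R=E\sum_j\Delta_j\sigma_j+EY+o(p).$$
After the pilot, this strategy can be run from its beginning, using the pilot observations first. It then asks for at least $N'$ new observations, and stopping after $N'$ of them cannot increase the regret. Thus
$$(4.4)\qquad E[Y\mid\mathcal P]\ge R_k'$$
if the strategy has batch size $k\in\{1,p\}$. Every strategy qualifies for $k=1$.

Conversely, the pilot followed by an optimal continuation is admissible for both batch sizes. Lemmas 1 and 2 allow us to apply (4.3) to the optimal strategies, and we obtain
$$(4.5)\qquad R_k=E\sum_j\Delta_j\sigma_j+ER_k'+o(p)\qquad(k=1,p).$$

**LEMMA 7.** *Almost surely on $\Omega$, the following hold as $N\to\infty$.*

(i) *For $i\ne\ell$, let $\tau_i(b)$ be the passage time of Section 3 for the observations of $a_i$ and the pair $(\theta_i,\theta^*)$. Then $\sigma_i\sim L/I_i$. In case* (B), *$\tau_i(L-2M)\le\sigma_i\le\tau_i(L)$ for large $N$.*

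(ii) *There are numbers $G_i$ with $\log G_i\sim M$ such that, for both $k=1$ and $k=p$,*
$$R_k'=\sum_{i\ne\ell}W_k(G_i;\theta_i,\theta^*)+o(1).$$

(iii) *In case* (A), *$\tilde R_m'=R_1'+o(1)$.*

**PROOF.** Fix a realization in $\Omega$. Write $\theta_i^\circ$ for its parameters and $\vartheta^\circ$ for the largest parameter. We now use $\theta_j$ for the variables under the posterior given $\mathcal P$, and $E'$ for the posterior expectation. Constants may depend on the realization. Outside a null set, $|\hat\theta_{i,t}-\theta_i^\circ|=O(\sqrt{(\log t)/t})$, and the $t$-th observation of each arm is $O(\log t)$.

On $\Omega$ the pilot is completed, and $|\hat\vartheta-\vartheta^\circ|=o(\eta)$. Let $S_t$ be the walk of $a_i$ for $(\theta_i^\circ,\vartheta^\circ)$. For $d\le t\le CL$,
$$tI(\hat\theta_{i,t},\hat\vartheta)=tI(\hat\theta_{i,t},\theta_i^\circ)+S_t+O(t\eta)=S_t+O(\log L).$$
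This proves (i). One batch changes $S_t$ by $O(p\log L)$, so it also gives
$$\sigma_iI(\hat\theta_{i,\sigma_i},\hat\vartheta)=L-M+o(M).$$

*Estimates for the posterior.* Put $\rho=L^{-1/3}$. From (2.2), (2.3), the last display and posterior independence, we have for $i\ne\ell$
$$(4.6)\qquad E'[V;\,|\theta_\ell-\hat\vartheta|>\eta]\le N^{-2},\qquad E'[V;\,|\theta_i-\theta_i^\circ|>\rho]\le e^{-cL^{1/3}},$$
$$(4.7)\qquad N\,E'[V;\,\theta_i>\hat\vartheta-2\eta]\le e^{M+o(M)},\qquad N\,E'[V;\,\theta_i>\hat\vartheta+\rho]\le e^{-cL^{2/3}}.$$
The last bound uses $I(\hat\theta,\hat\vartheta+\rho)\ge I(\hat\theta,\hat\vartheta)+c\rho$. Define
$$G_i=N\,E'(\mu_i-\mu(\hat\vartheta))^+.$$
By (4.7) and the integration used for (4.2), $\log G_i\sim M$. By (4.7) again,
$$(4.8)\qquad N\,E'[(\mu_i-\mu(\vartheta))^+;\,\theta_i\le\hat\vartheta+\rho]=G_i+o(1)\quad\text{uniformly for }|\vartheta-\hat\vartheta|\le\eta.$$

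Let $\nu$ be a multiple of $p$ in $[M^2,2M^2]$. Let $\theta'$ be $\theta_i^\circ$ or $\vartheta^\circ$, and let $|\theta-\theta'|\le2\rho$. For large $C$, the sum of $\nu$ observations has modulus at most $C\nu$, except with probability $e^{-\nu}$ under either parameter. When this bound holds, the log likelihood ratio is $O(\rho\nu)$. So every event $A$ determined by $\nu$ new observations of $a_i$ satisfies
$$(4.9)\qquad P_\theta(A)=(1+O(\rho\nu))P_{\theta'}(A)+O(e^{-\nu}).$$
Write $W_i=W_k(G_i;\theta_i^\circ,\vartheta^\circ)$ and $\Delta_i^\circ=\mu(\vartheta^\circ)-\mu(\theta_i^\circ)$. By Lemma 5(i), $W_i=O(M)$. The errors in (4.9) will be negligible because $\rho\nu M\to0$ and $(G_i+\nu)e^{-\nu}\to0$.

*Lower bound in* (ii). For a stopping time $T$ in multiples of $k$, put
$$w_i(T)=\Delta_i^\circ E_{\theta_i^\circ}(T\wedge\nu)+G_iP_{\vartheta^\circ}(T<\nu).$$
We claim that $w_i(T)\ge W_i-o(1)$, uniformly in $T$. Let $S_t$ now denote the walk of the new observations. On $\{T\ge\nu\}$, replace $T$ by the first multiple $t\ge\nu$ of $k$ with $S_t\ge2M$. We have $P_{\theta_i^\circ}(S_t<2M)\le e^{M-ct}$ and $P_{\vartheta^\circ}(\sup_tS_t\ge2M)\le e^{-2M}$. So the cost of the new rule exceeds $w_i(T)$ by at most $Cke^{M-c\nu}+G_ie^{-2M}=o(1)$, which proves the claim.

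Consider any continuation with batch size $k$, and let $T_j$ be its counts. At least $N''=N'-(K+1)\nu$ of its observations come after the first $\nu$ from their arm. If $a_i$ is best and $T_i<\nu$, each of these costs at least $g_i$. At most one $g_i$ is positive, and therefore
$$\sum_j\Delta_jT_j\ge\sum_{i\ne\ell}\big\{\Delta_i(T_i\wedge\nu)+N''g_i\mathbf 1(T_i<\nu)\big\}.$$

Fix $i$, and condition on the parameters and sequences of the other arms. Then $T_i$ is a stopping time for the observations of $a_i$. By (4.6) and (4.7), $|\vartheta_i-\hat\vartheta|\le\eta$ except with posterior probability at most $N^{-1+o(1)}$. When this holds, restrict the first term to $|\theta_i-\theta_i^\circ|\le\rho$ and the second to $\theta_i\le\hat\vartheta+\rho$. By (4.6), (4.8) and (4.9), the conditional mean of the $i$-th bracket is at least
$$(1-C\rho\nu)\,w_i(T_i)-o(1)\ge W_i-o(1).$$
Hence $R_k'\ge\sum_{i\ne\ell}W_i-o(1)$.

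*Upper bound in* (ii). For each $i\ne\ell$, choose a rule $T_i$ with cost at most $W_i+o(1)$. Make it stop no later than the first multiple of $k$ with $S_t\ge2M$. This adds at most $G_ie^{-2M}$ to its cost, and ensures that $P_{\theta_i^\circ}(T_i\ge\nu)\le e^{-c\nu}$. The numbers $\theta_i^\circ,\vartheta^\circ$ serve here only as constants which specify a strategy for the given posterior. Any such strategy bounds $R_k'$ from above.

Take $T_i\wedge\nu$ observations from each $a_i$, $i\ne\ell$. If all $T_i<\nu$, use $a_\ell$ for the rest of the horizon. On the complementary event $A$, start afresh the strategy of Lemma 2, converted to batch size $p$ by Lemma 1 if $k=p$. Apart from this last alternative, the regret is at most
$$\sum_{i\ne\ell}E'\big[\Delta_i(T_i\wedge\nu)+N(\mu_i-\mu_\ell)^+\mathbf 1(T_i<\nu)\big]+N\,E'(\mu_0-\mu_\ell)^+.$$
The final term is present only if there is a known arm, and it is $o(1)$ by (4.6). By (4.6)–(4.9), the sum is at most $\sum_{i\ne\ell}W_i+o(1)$.

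Given the parameters and $A$, the last alternative costs at most
$$\sum_j\Delta_j\big(p+\min\{N,\,2+2L/B(\theta_j,\theta^*)\}\big).$$
We divide the parameter space into three parts.

(a) Suppose that $|\theta_\ell-\hat\vartheta|>\eta$, or that $\theta_i>\hat\vartheta+\rho$ for some $i\ne\ell$. The cost is at most $CNV$, and the contribution is $o(1)$ by (4.6) and (4.7).

(b) Suppose that $|\theta_\ell-\hat\vartheta|\le\eta$ and all other parameters are at most $\hat\vartheta-2\eta$. Then $B\ge c\eta^2$ for each inferior arm, so the cost is at most $e^{5M}V$. By (4.6) and (4.9), $E'[V;A]\le e^{-cM^2}$. The contribution is $o(1)$.

(c) In the remaining part, $\theta^*$ lies in a fixed compact interval. Since $B$ is locally quadratic, the cost is at most $C\sqrt{NL}\,V$. Some $\theta_i$ with $i\ne\ell$ exceeds $\hat\vartheta-2\eta$, so (4.7) bounds the contribution by $N^{-1/2+o(1)}$.

This proves (ii).

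For (iii), use the strategy just described with $k=1$, but complete each of its at most $K\nu$ test observations to a mixed batch by adding $m-1$ observations from $a_\ell$. On $A$, use batches of size $p=m$, which the preceding bound allows. The added observations cost at most $Km\nu E'\Delta_\ell$, which is $o(1)$ by (4.6) and (4.7). $\square$

## 5. Calculation of the price

**THEOREM 1.** *Under the Assumption, for every fixed $m\ge1$,*
$$\lim_{n\to\infty}(F_{mn,1}-F_{n,m})=\sum_{i=1}^KE[\Delta_i\,\beta_m(\theta_i,\theta^*)]<\infty,$$
*where $\beta_m$ is given by* (3.1).

**PROOF.** Use pilot (A). By (4.5),
$$(5.1)\qquad D_{n,m}/m=E[(R_m'-R_1')/m]+o(1).$$
By (2.4) applied to the posterior,
$$(5.2)\qquad0\le(R_m'-R_1')/m\le K\,E[V\mid\mathcal P].$$
The family of all conditional expectations of $V$ is uniformly integrable. So the contribution of $\Omega^c$ to the expectation in (5.1) tends to zero as $\Omega$ is enlarged, uniformly in $N$.

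Given $\vartheta_i$, the parameter $\theta_i$ has a density, so the exceptional values in Lemma 5(ii) have probability zero. By that lemma and Lemma 7(ii),
$$R_m'-R_1'\to\sum_i\Delta_i\beta_m(\theta_i,\theta^*)\quad\text{almost surely on }\Omega.$$
By uniform integrability the expectations over $\Omega$ converge. Each term of the limit is nonnegative, since $W_m\ge W_1$. Enlarge $\Omega$ and use monotone convergence. The limit is finite by (2.4). $\square$

For growing batches, define
$$\chi(\lambda,I)=\begin{cases}1/2,&\lambda=0,\\ \lceil1/(\lambda I)\rceil-1/(\lambda I),&0<\lambda<\infty,\\ 1,&\lambda=\infty.\end{cases}$$

**THEOREM 2.** *Under the Assumption, if $m,n\to\infty$ and $m/\log(mn)\to\lambda\in[0,\infty]$, then*
$$\frac{F_{mn,1}-F_{n,m}}m\to\sum_{i=1}^KE[\Delta_i\,\chi(\lambda,I_i)].$$

**PROOF.** By taking subsequences, it suffices to consider three cases.

*Case 1: $m\le L^{1/50}$.* With pilot (A) we have $m^2=o(M)$. By Lemmas 7(ii) and 5(iii), $(R_m'-R_1')/m\to\frac12\sum_i\Delta_i$ almost surely on $\Omega$. The result follows from (5.1) and (5.2), as in Theorem 1.

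*Case 2: $m>L^3$.* Here $R_1=o(m)$, and (2.4) gives the upper bound. Since $n\to\infty$, it also gives $R_m=o(N)$. By Lemma 3, an optimal batch strategy has $P(T_i=0)\to0$. The lower bound follows from $R_m\ge m\sum_iE[\Delta_i;T_i>0]$.

*Case 3: $L^{1/50}<m\le L^3$.* Suppose that $t_i$ are positive random integers with $(t_i-\tau_i(L))/m\to0$ in probability on $\{\Delta_i>0\}$. We first show that
$$(5.3)\qquad E[\Delta_i\langle t_i\rangle_m]/m\to E[\Delta_i\chi(\lambda,I_i)].$$
If $\lambda=\infty$, then $t_i/m\to0$. If $0<\lambda<\infty$, then $t_i/m\to1/(\lambda I_i)$, which is almost surely not an integer. Dominated convergence gives (5.3) in both cases.

If $\lambda=0$, pass to a subsequence along which $L/m^2$ converges in $[0,\infty]$. The variable $1/I_i$ has an absolutely continuous law on $\{\Delta_i>0\}$, because $\partial_\theta I(\theta,\vartheta)\ne0$ for $\theta<\vartheta$. Lemma 4 and the Riemann–Lebesgue lemma then give $E[\Delta_i\,\mathrm e(rt_i/m)]\to0$ for every integer $r\ne0$. Thus $t_i/m$ is asymptotically uniform modulo one under the measure $\Delta_i\,dP$, and (5.3) follows.

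Now use pilot (B). Wald's identity and the bounded mean overshoot give $E_{\theta_i}[\tau_i(L)-\tau_i(L-2M)]=O(M)$ for fixed parameters, and $M=o(m)$. By Lemmas 7 and 5(i), on $\Omega$ we therefore have
$$(5.4)\qquad\sigma_i=\tau_i(L)+o_P(m)\quad(i\ne\ell),\qquad R_1'=O(M)\quad\text{almost surely}.$$
Let $\mathcal H=\{R_1'\le\sqrt{mM}\}\in\mathcal P$. Then $P(\Omega\setminus\mathcal H)\to0$.

For the upper bound, follow the pilot by an optimal sequential continuation with counts $T_j'$. By (4.5) this strategy has regret $R_1+o(1)$. Lemma 1 gives
$$D_{n,m}\le\sum_iE[\Delta_i\langle\sigma_i+T_i'\rangle_m]+o(1).$$
Since $E[\Delta_iT_i';\mathcal H]\le\sqrt{mM}=o(m)$, we have $T_i'=o_P(m)$ on $\Omega\cap\{\Delta_i>0\}$. Apply (5.3) with $t_i=\sigma_i+T_i'$ on $\Omega$ and $t_i=\tau_i(L)$ elsewhere. The error from $\Omega^c$ is at most $KmE[V;\Omega^c]$. Enlarging $\Omega$ gives the upper bound.

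For the lower bound, take any strategy with regret $R=O(L^3)$. By (4.3) and (4.5), $R-R_1=E[Y-R_1']+o(1)$. By (4.4), the part of this expectation over $\mathcal H^c$ is nonnegative. Hence
$$(5.5)\qquad R-R_1\ge E[Y;\mathcal H]-o(m).$$
For an optimal strategy with batch size $m$, each $T_i$ is a multiple of $m$, so
$$Y\ge\sum_i\Delta_i\langle\sigma_i\rangle_m\mathbf 1(T_i\ge\sigma_i).$$
Lemma 6 gives $E[\Delta_i;T_i<\sigma_i]\to0$. Apply (5.3) with $t_i=\sigma_i$ on $\Omega$ and $t_i=\tau_i(L)$ elsewhere, and enlarge $\Omega$. $\square$

**THEOREM 3.** *Under the Assumption, the price $\tilde D_{n,m}$ of mixed batches behaves as follows when $n\to\infty$.*

(i) *If $m=o(\log(mn))$, then $\tilde D_{n,m}=o(m)$. In particular, $\tilde D_{n,m}\to0$ for fixed $m$.*

(ii) *If $m/\log(mn)\to\lambda\in(0,\infty]$, then*
$$\frac{\tilde D_{n,m}}m\to\min_s\Big\{s_0E\Delta_0+\sum_{i=1}^KE\Big[\Delta_i\Big(s_i-\frac1{\lambda I_i}\Big)^+\Big]\Big\}.$$
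*Here $s$ ranges over the probability vectors on the arms, $1/\infty=0$, and the first term is omitted if no arm is known.*

**PROOF.** Suppose first that $m\le L^{1/50}$. With pilot (A), (4.5) gives $0\le\tilde D_{n,m}\le E[\tilde R_m'-R_1']+o(m)$. The bound (5.2) also holds with $\tilde R_m'$ in place of $R_m'$. Lemma 7(iii) and the argument of Theorem 1 show that $\tilde D_{n,m}=o(m)$.

Now let $m>L^{1/50}$. For the upper bound, fix $s$ with $s_i>0$ for all unknown arms. In the first stage take $t_j=ms_j+O(1)$ observations from $a_j$. Then simulate an optimal sequential strategy, with counts $T_j$, from stored observations.

If the first-stage data are regular with leader $a_\ell$, meet a request for an unstored observation of another arm by a batch containing that one observation and $m-1$ from $a_\ell$. Do this at most $L^3$ times. Meet every other request for an unstored observation by an unmixed batch. Stop at the horizon.

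By (2.3), $E[\Delta_\ell;\text{regular}]\le Ce^{-cm}$. So the surplus observations of the leader, at most $m(L^3+2)$ in number, cost $o(1)$. Every other arm is observed at most $\max(t_j,T_j)$ times, unless the data are irregular or the limit of $L^3$ is exceeded. In those cases it is observed at most $m$ more times. Since $R_1\le CL^2$, those cases have probability at most $P(\Omega^c)+o(1)$, and their part inside $\Omega$ has probability $o(1)$. Thus
$$\tilde D_{n,m}\le\sum_jE[\Delta_j(t_j-T_j)^+]+(K+1)m\,E[V;\Omega^c]+o(m).$$
By Lemmas 6 and 7(i) for pilot (B), $T_i\ge(1-o_P(1))L/I_i$ on $\Omega\cap\{\Delta_i>0\}$. Enlarge $\Omega$. Taking $s_0=0$ proves (i). The upper bound in (ii) follows by continuity in $s$.

For the lower bound in (ii), let an optimal mixed strategy take $t_j$ observations from $a_j$ in its first stage. Pass to a subsequence with $t_j/m\to s_j$. If $m>L^3$, use $\tilde R_m\ge\sum_jt_jE\Delta_j$ and $R_1=o(m)$. If $m\le L^3$, use (5.5) with $Y\ge\sum_j\Delta_j(t_j-\sigma_j)^+$. On $\Omega$ we have $\sigma_0=0$ and $\sigma_i\sim L/I_i$ for the inferior unknown arms. Enlarging $\Omega$ completes the proof. $\square$

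## 6. Application to the exponential two-armed bandit problem with one arm known

In the model of [5], $a_0$ has rate $1$, and the rate $u$ of $a_1$ has prior density $w^\alpha u^{\alpha-1}e^{-wu}/\Gamma(\alpha)$, where $w>0$ and $\alpha>1$. The natural parameter is $-u$, and the Assumption holds. The unknown arm is inferior when $u>1$, and then
$$\Delta=1-1/u,\qquad I(u)=\log u-1+1/u.$$
Put $z=(\log u)/(u-1)$ and $Q_t(x)=e^{-x}\sum_{r=0}^{t-1}x^r/r!$. Since $S_t=(u-1)(tz-X_1-\dots-X_t)$, formula (3.1) becomes
$$q_t(u)=1-Q_t(tz)+(1-t\log u)\,Q_t(tuz)+t(1-1/u)\,Q_{t+1}(tuz).$$

**THEOREM 4.** *For $w>0$, $\alpha>1$ and a fixed integer $m\ge2$, the difference $F_{mn,1}(w,\alpha)-F_{n,m}(w,\alpha)$ converges as $n\to\infty$ to the strictly positive number*
$$\int_1^\infty\Big(1-\frac1u\Big)\Big[\frac{m-1}2-\frac1{I(u)}\Big\{\log m-\sum_{r=1}^\infty\frac{q_r(u)-q_{rm}(u)}r\Big\}\Big]\frac{w^\alpha u^{\alpha-1}e^{-wu}}{\Gamma(\alpha)}\,du.$$

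**PROOF.** The formula is Theorem 1. The square bracket is nonnegative almost everywhere by Lemma 5(ii). It tends to $(m-1)/2$ as $u\to\infty$, because $I(u)\to\infty$ and $q_t(u)\le2\{2\sqrt u/(1+u)\}^t$. $\square$

The sum of a batch is sufficient for $u$ (see, for example, DeGroot [2]). As shown in [5], $F_{n,m}(w,\alpha)$ is therefore also the value of the gamma two-armed bandit problem with integer shape $m$ and one arm known, and Theorem 4 applies to that value.

**REMARKS.** (i) The limits in Theorem 2 have a simple meaning. An inferior unknown arm needs about $L/I_i$ observations, and the price is the cost of the unused part of its last batch. In Theorem 1, $(m-1)/2$ is the mean unused part. The remaining term of $\beta_m$ accounts for the information in those observations, which reduces the risk of abandoning the best arm.

(ii) The proofs give no rate of convergence. When $m\to\infty$ with $m=o(\log N)$, Theorem 3 shows that mixed batches cost $o(m)$, but it does not determine the order of that cost.
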